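\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dW}{d_{\mathcal W}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\LARGE\bf Sinusoids Plus Gaussian Noise: The Output of Typical\\ Lightly Damped IIR Filters in Open and Closed Loop}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multiple-input describing function method assumes that the signal entering a nonlinearity consists of a bias, sinusoids and Gaussian noise. We prove this for stable IIR filters of large order with comparable modes, whose pole angles are drawn independently from separated slots and whose damping is small compared with the slot width. Outside an exponentially unlikely set of angles, and for all states at once, the weakly excited modes add up to a nearly Gaussian signal that is nearly independent of the other modes. The Wasserstein-1 error has an explicit logarithmic bound. Hence every stationary input with bounded spectral density, even one tailored to the filter, produces approximately a conditionally Gaussian term plus sinusoids from a vanishing fraction of the modes. No mixing is assumed, and the damping condition cannot be dropped. For feedback loops with equal dampings and residues, i.i.d.\ noise and slightly lighter damping, we derive describing function power balances for every bounded, almost everywhere continuous nonlinearity, at any gain. For a class of sigmoids that includes the relay and $\tanh$, such a loop converges uniformly to the centered Gaussian law of statistical linearization if and only if the describing function equations have no biased solution.
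\end{abstract}

\section{INTRODUCTION}

Consider a Linear Time-Invariant (LTI) system that is driven by noise and closed through a memoryless nonlinearity $N$. The multiple-input describing function method \cite{GV} postulates that the input of $N$ is the sum of a bias, some sinusoids and a Gaussian process. It replaces $N$ by one gain for each component and discards the remnant. Its purely Gaussian case, statistical linearization, underlies quasilinear control \cite{QLC}. The postulate rests on the belief that the linear part makes signals Gaussian. Checks of its accuracy by cumulant calculations go back at least to \cite{SS}.

Murthy, Bamieh and Srikant \cite{MBS} recently took up the problem of making this belief quantitative. They bound the Wasserstein-1 distance to a Gaussian for an open-loop filter with a pole near the unit circle and a locally dependent input. Earlier limit theorems treat mixing inputs \cite{Ros}, independent inputs \cite{Mal}, and regular stationary inputs at almost every frequency \cite{PW}. For a single resonance, ergodic inputs with a regular spectrum can fail to have a Gaussian limit; see \cite{Bj} for a recent example.

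These theorems do not reach the loop that motivates them. There the input of the filter is computed from its own output. Unless the loop is contractive, little is known about the dependence in that input, and it may be correlated with every parameter of the filter. What is needed is a theorem whose hypotheses concern the filter and whose conclusion holds for all inputs at once.

This paper gives such a theorem. The filter has $n$ pairs of comparable poles near the unit circle, with angles drawn from separated slots. The small parameters are $1/n$ and the \emph{modal overlap} $\mu$, the ratio of the damping to the slot width. For all but an exponentially unlikely set of angles we show the following.
\begin{itemize}
\item[(i)] In every state of bounded power, the output is approximately a sum of $o(n)$ sinusoids and an independent Gaussian signal. This yields a limit theorem for all stationary inputs with bounded spectral density.
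\item[(ii)] If $N$ is bounded and almost everywhere continuous, and the Gaussian part is nondegenerate, the remnant asymptotically excites none of the modes.
\item[(iii)] With equal dampings and residues, i.i.d.\ noise and $\mu\log n\to0$, the loop obeys the describing function power balances at any gain. For a class of sigmoids, these give an exact criterion for uniform convergence to the centered Gaussian prediction.
\end{itemize}

If $n$ is fixed and the damping tends to zero, rationally independent angles give independent phases, and stochastic averaging \cite{RS} applies. That reasoning fails when $\mu$ tends to zero slowly. For evenly spaced slots, about $\mu n^2$ third-order combination tones then fall inside a typical resonance. Gaussian limits of trigonometric sums are known for lacunary frequencies \cite{SZ}, and for random frequencies with slowly growing gaps when the coefficients are fixed in advance \cite{Ber}. Estimates that are uniform over the coefficients are known for norms \cite{Bou,Tal}, and for distributions when the sinusoids are replaced by independent Gaussian vectors \cite{BKN}. We know of no earlier limit law that is uniform over the coefficients at arbitrarily slowly vanishing frequency density.

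The proof compares two amounts of information. The position of a pole within its slot carries about $\log(1/\mu)$ bits, while the state carries a bounded number of bits per mode. So no state can tune the distortion produced by one group of modes to the frequencies of another group. Averaging this fact over random groups produces Stein's equation. The combination of random splitting with entropy bounds is borrowed from Bourgain \cite{Bou}, and perturbing a small part of a sum is a standard device of Stein's method \cite{CGS}.

Section~\ref{sec:model} describes the model and Section~\ref{sec:main} states the results. Section~\ref{sec:proofs} contains the proofs, except for an averaging argument given in the Appendix. Counterexamples and open questions follow in the last two sections.

\section{MODEL AND PRELIMINARIES}
\label{sec:model}

Let $n\ge2$. The filter has poles $p_j=e^{-\alpha_j+i\theta_j}$ for $-n\le j\le n$, and modal form
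\begin{equation}\label{eq:filter}
z_j(t+1)=p_j\big(z_j(t)+\beta_ju_t\big),\qquad y_t=\sum_jz_j(t).
\end{equation}
Its impulse response is $G_k=\sum_j\beta_jp_j^k$, $k\ge1$. We take $\theta_{-j}=-\theta_j$, $\alpha_{-j}=\alpha_j$ and $\beta_{-j}=\bar\beta_j$, so the filter is real and $p_0$ is a positive real pole. For a constant $B\ge1$ we assume
\begin{equation}\label{eq:comp}
\alpha/B\le\alpha_j\le\alpha,\qquad |\beta_j|^2\le B\alpha/n .
\end{equation}
With this scaling, unit white noise gives each mode power $O(1/n)$.

The \emph{slots} are intervals $I_1,\dots,I_n\subset(0,\pi)$ of length $b$ such that the sets $\{0\},\pm I_1,\dots,\pm I_n$ are at mutual distance at least $b$ modulo $2\pi$. For example, $I_j=[(2j-1)b,2jb]$ with $nb$ small gives a low-pass filter. The angles $\theta_1,\dots,\theta_n$ are drawn once, independently and uniformly from their slots. We assume $\mu:=\alpha/b\le1/100$ and put
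\begin{gather*}
\Delta=(\log(1/\mu))^{-1/7}+n^{-1/36},\\
T=\lceil(\alpha b)^{-1/2}\rceil,\qquad h=\alpha T .
\end{gather*}
Then $1/(bT)\le\sqrt\mu$ and $h\le2\sqrt\mu$. A window of length $T$ thus resolves the modes but is short compared with their decay time.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
Objective: To describe the law of $y_t$ as $\Delta\to0$ without assumptions on the dependence in $u$, and to decide when it is Gaussian under nonlinear feedback.
\end{minipage}}
\end{center}

States lie in the real vector space $\cC=\{c\in\mathbb C^{2n+1}:c_{-j}=\bar c_j\}$. It has the inner product $(a,c)=\sum_j\bar a_jc_j$, the norm $|c|$ and the maximum norm $|c|_\infty$. For a real signal $g$ on $\{0,\dots,T-1\}$, let $\av g$ be its time average and $\|g\|=\av{g^2}^{1/2}$. Define
\[
x_c(t)=\sum_jc_je^{i\theta_jt},\qquad \hat g_j=\av{g\,e^{-i\theta_jt}} ,
\]
so that $\av{gx_a}=(a,\hat g)$. When a signal is treated as a random variable, it is evaluated at an independent uniform time in the window. Its law is then its amplitude histogram.

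We split each state as $c=c^\flat+c^\sharp$, where $c^\flat$ keeps the entries with $j\ne0$ and $n|c_j|^2\le1/\Delta$. The part $c^\sharp$ has at most $1+\Delta n|c|^2$ nonzero entries.

The Wasserstein-1 distance is $\dW(X,Y)=\sup_\psi\E[\psi(X)-\psi(Y)]$, taken over 1-Lipschitz $\psi$. Throughout, $Z$ is a standard normal variable independent of everything else. The letter $C$ denotes constants that depend only on $B$ and, in closed loop, on $N$ and the law of the noise. We use two known results.

\begin{proposition}[Large sieve \cite{MV}]\label{prop:ls}
If the frequencies $\omega_r$ are $b$-separated modulo $2\pi$, then
\[
\Big|\Big\langle\big|\sum_ra_re^{i\omega_rt}\big|^2\Big\rangle-\sum_r|a_r|^2\Big|\le\frac{2\pi}{bT}\sum_r|a_r|^2 .
\]
\end{proposition}
\vspace{1mm}
By polarization and duality, for all $a,c\in\cC$ and all $g$,
\begin{equation}\label{eq:ls}
\begin{gathered}
|\av{x_ax_c}-(a,c)|\le2\pi\sqrt\mu\,|a||c|,\\
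\|x_c\|\le\sqrt2\,|c|,\qquad|\hat g|\le\sqrt2\,\|g\| .
\end{gathered}
\end{equation}

\begin{proposition}[{Stein's equation \cite[Lemma 2.4]{CGS}}]\label{prop:stein}
For Lipschitz $\psi$, the bounded solution of
\[
f'(x)-xf(x)=\psi(x)-\E\psi(Z)
\]
is linear in $\psi$ and satisfies $|f|\le\sqrt{2\pi}\sup|\psi|$. If $\psi$ is 1-Lipschitz, then $|f|\le2$, $|f'|\le1$ and $|f''|\le2$.
\end{proposition}

\section{MAIN RESULTS}
\label{sec:main}

The first theorem holds for all states simultaneously. The state may therefore depend on the poles in any way.

\begin{theorem}\label{thm:state}
There is a set $\Theta$ of angle vectors, of probability at least $1-e^{-n}$ and depending only on $\alpha$ and the slots, with the following property. If $\theta\in\Theta$, then for all $c,c'\in\cC$ with disjoint supports and $c_0=0$,
\[
\dW\big((x_{c'},x_c),(x_{c'},|c|Z)\big)\le C\Delta\big(\sqrt n\,|c|_\infty+|c'|\big).
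\]
The constant $C$ is absolute.
\end{theorem}

From now on the results refer to a fixed $\theta\in\Theta$. We say that $d$ has \emph{spectral density at most one} if
\begin{equation}\label{eq:psd}
\E\Big(\sum_ta_td_t\Big)^2\le\sum_ta_t^2
\end{equation}
for all finitely supported real sequences $(a_t)$.

\begin{theorem}\label{thm:input}
Let $u=d+\sqrt{n\alpha}\,w$, where $(d,w)$ is strictly stationary, $d$ satisfies \eqref{eq:psd} and $\E w_0^2\le B$. Let $y$ be the stationary output of \eqref{eq:filter} and $c=z(0)$.
\begin{itemize}
\item[(i)] The vector $c^\sharp$ has at most $1+C\Delta n$ nonzero entries on average, and
\[
\dW\big(y_0,\ x_{c^\sharp}+|c^\flat|Z\big)\le C\sqrt\Delta+C\mu\log n\,(\E w_0^2)^{1/2}.
\]
\item[(ii)] Suppose also that $w=0$ and that $\E(\sum a_td_t)^4\le B(\sum a_t^2)^2$ for all such $(a_t)$. Then
\[
\dW(y_0,|c|Z)\le C\sqrt\Delta .
\]
\end{itemize}
\end{theorem}
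\vspace{1mm}

Part (i) covers every stationary solution of a loop $w=N(y)$ with bounded $N$, for any residues satisfying \eqref{eq:comp}. The factor $\sqrt{n\alpha}$ keeps the resonant peaks of the loop gain of order one. The moment condition in (ii) holds for stationary martingale differences and centered stationary locally dependent inputs with a finite fourth moment. Under it, fluctuation of the stored power $|c|^2$ is the only obstacle to a Gaussian limit.

Call $N:\R\to\R$ \emph{admissible} if it is bounded, Borel and continuous Lebesgue almost everywhere. Its describing functions for a signal $m$ in Gaussian noise of variance $s>0$ are
\[
\varphi(m,s)=\E N(m+\sqrt sZ),\qquad\varphi'=\partial_m\varphi .
\]
The next theorem justifies discarding the remnant.

\begin{theorem}\label{thm:df}
Let $N$ be admissible, $R\ge1$ and $\epsilon>0$. There is $\delta>0$, depending only on $N,R,\epsilon$, such that the following holds. Let $c,c'$ be as in Theorem~\ref{thm:state}, with $1/R\le|c|\le R$, $|c'|\le R$ and $\Delta\sqrt n|c|_\infty\le\delta$. Put $s=|c|^2$ and $\kappa=\av{\varphi'(x_{c'},s)}$. Then the remnant
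\[
r=N(x_{c'}+x_c)-\varphi(x_{c'},s)-\kappa x_c
\]
satisfies $|\hat r|\le\epsilon$.
\end{theorem}

To determine how the power is divided, we specialize to the loop
\begin{equation}\label{eq:loop}
\alpha_j=\alpha,\quad\beta_j=\sqrt{\alpha/n},\quad u_t=d_t+\sqrt{n\alpha}\,N(y_t).
\end{equation}
Here $N$ is admissible. The $d_t$, $t\ge0$, are independent of $z(0)$ and i.i.d., with a fixed law of mean zero, variance one and finite fourth moment. We let $n\to\infty$ with $\mu\log n\to0$, so the linear part of the loop has gain $1+o(1)$ at every resonance. The describing function equations for a bias $m$ and a variance $s>0$ are
\begin{equation}\label{eq:dfe}
m=\varphi(m,s),\qquad s\,\big(1-\varphi'(m,s)\big)=1 .
\end{equation}

Let $\nu_t$ be the histogram of $y_t,\dots,y_{t+T-1}$. We say that the loop \emph{has the Gaussian limit} $\cN(0,s_*)$ if, for every $R$,
\[
\lim_{\tau\to\infty}\limsup_{n\to\infty}\sup_{|z(0)|\le R}\ \sup_{t\ge\tau/\alpha}\E\,\dW\big(\nu_t,\cN(0,s_*)\big)=0 .
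\]
Stationary solutions have $\E|z(0)|^2\le C$ (Section~\ref{sec:input}). The Gaussian limit therefore implies $\dW(y_0,\sqrt{s_*}Z)\to0$ for all of them.

\begin{theorem}\label{thm:loop}
Consider the loop \eqref{eq:loop} in this limit.
\begin{itemize}
\item[(i)] There are nonnegative functions $q,s$ of the state, with $q+s=|z|^2$, such that the following holds whenever $\E|z(0)|^2$ is bounded. The paths $\tau\mapsto(q,s)(z(\lfloor\tau/h\rfloor T))$ are tight. Every limit is locally Lipschitz, has $s>0$ for $\tau>0$, and for almost every $\tau$ satisfies
\begin{equation}\label{eq:bal}
\begin{aligned}
\tfrac12\dot q&=\E[M\varphi(M,s)]-q,\\
\tfrac12\dot s&=1-s+s\,\E\varphi'(M,s)
\end{aligned}
\end{equation}
for some random variable $M$ with $\E M^2\le q$. These expectations are over $M$ only. Moreover, uniformly in $t$ and with $q,s$ evaluated at $z(t)$,
\begin{equation}\label{eq:hist}
\E\,\dW(\nu_t,\cN(0,s))\le C\,\E\sqrt q+o(1).
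\end{equation}
\item[(ii)] Suppose that for some $s_1>0$ and $0\le\gamma<1$,
\begin{align*}
1-s+s\inf_m\varphi'(m,s)&>0&&(0<s<s_1),\\
m\,\varphi(m,s)&\le\gamma m^2&&(s\ge s_1,\ m\in\R).
\end{align*}
If $s(1-\varphi'(0,s))=1$ has exactly one root $s_*$, the loop has the Gaussian limit $\cN(0,s_*)$.
\item[(iii)] If $(m_0,s_0)$ solves \eqref{eq:dfe}, there are bounded initial states for which $\E\,\dW(\nu_{\lfloor\tau/h\rfloor T},\cN(m_0,s_0))\to0$ for every $\tau\ge0$.
\item[(iv)] Let $N(y)=\lambda\,\E\,\mathrm{sign}(y+\varsigma Z)$, where $\lambda>0$ and $\varsigma\ge0$ is any random variable. Then $s(1-\varphi'(0,s))=1$ has a unique root $s_*$. The loop has the Gaussian limit $\cN(0,s_*)$ if and only if \eqref{eq:dfe} has no solution with $m\neq0$.
\end{itemize}
\end{theorem}
\vspace{1mm}

In \eqref{eq:bal}, $q$ is the power of the bias and the sinusoids, and $s$ is the Gaussian power. The sector condition in (ii) concerns only the smoothed nonlinearity. Both displayed conditions hold for every odd admissible $N$ with $yN(y)\le0$, monotone or not. All hypotheses of (ii) hold for $N(y)=\sin ky$ with $k$ large, where $\varphi(m,s)=e^{-k^2s/2}\sin km$.

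The class in (iv) contains the positive multiples of $\tanh$ and $\arctan$, because the logistic and Cauchy laws are Gaussian scale mixtures \cite{AM}. For the relay $N=\lambda\,\mathrm{sign}$, put $a=m/\sqrt s$ and $H(a)=\mathrm{erf}(a/\sqrt2)$. Eliminating $s$ from \eqref{eq:dfe} shows that the Gaussian limit holds exactly when
\[
\lambda^2<\min_{a>0}\frac{a^2}{H(a)\,(H(a)-aH'(a))}\approx5.36 .
\]
Statistical linearization alone does not reveal this threshold. At every $\lambda$ it has a unique solution, and its equivalent gain is less than one.

\section{PROOFS}
\label{sec:proofs}

\subsection{Distortion from one group of modes misses the others}

By \eqref{eq:ls}, the left side in Theorem~\ref{thm:state} is at most $(1+\sqrt2)|c|\le4\sqrt n|c|_\infty$ for every $\theta$. In proving that theorem we may thus assume that $\Delta$ is below a small absolute constant. Put $\eta=\Delta^6$, so that
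\begin{equation}\label{eq:eta}
\eta^{-6}\le n,\qquad\log(1/\mu)\ge\eta^{-7/6}.
\end{equation}

\begin{lemma}\label{lem:dec}
The following holds on a set $\Theta$ of probability at least $1-e^{-n}$. Let $S=-S$ be a set of nonzero indices, and let $a\in\cC$ be supported on $S$. Let $c^1,c^2\in\cC$ vanish on $S$ and have norm at most $1/\eta$. Then for every 1-Lipschitz $F:\R^2\to[-1,1]$,
\[
|\av{x_a\,F(x_{c^1},x_{c^2})}|\le C\sqrt{\eta n}\,|a|_\infty .
\]
\end{lemma}
\vspace{1mm}
\begin{proof}
First fix $S,c^1,c^2,F$, and let $g=F(x_{c^1},x_{c^2})$. Condition on the angles outside $S$, which determine $g$. The variables $\hat g_j$ with $j\in S$, $j>0$, are then independent. By Parseval's identity,
\[
\sum_{j\in S,\,j>0}\E|\hat g_j|^2\le\frac1b\int_{-\pi}^{\pi}|\av{ge^{-i\omega t}}|^2d\omega\le\frac{2\pi}{bT}\le2\pi\sqrt\mu .
\]
Call $j\in S$ bad if $|\hat g_j|^2>\eta/n$. The expected number of bad positive indices is at most $2\pi\sqrt\mu\,n/\eta$. By independence and \eqref{eq:eta}, the probability that there are $\eta n$ or more is at most
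\begin{equation}\label{eq:prob}
\big(2\pi e\sqrt\mu/\eta^2\big)^{\eta n}\le\mu^{\eta n/4}\le\exp(-n\eta^{-1/6}/4).
\end{equation}
If there are fewer, apply Cauchy--Schwarz and \eqref{eq:ls} to the bad indices. This gives
\begin{equation}\label{eq:l1}
\sum_{j\in S}|\hat g_j|\le2n\sqrt{\eta/n}+\sqrt{2\eta n}\,|\hat g|\le4\sqrt{\eta n}.
\end{equation}

We now take nets that do not depend on $\theta$. There are $2^n$ sets $S$. For each, the allowed vectors $c^i$ have an $\eta$-net of size at most $(3/\eta^2)^{2n+1}$. The allowed functions $F$ have an $\eta$-net, in the supremum norm on the square $[-\eta^{-2},\eta^{-2}]^2$, of size at most $(C/\eta)^{C\eta^{-6}}$. To see this, round their values on a grid of mesh comparable to $\eta$. By \eqref{eq:eta} there are at most $\eta^{-Cn}$ combinations in all. Let $\Theta$ be the set on which \eqref{eq:l1} holds for each of them. By \eqref{eq:prob}, its probability is at least $1-e^{-n}$ when $\eta$ is small.

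For arbitrary $c^1,c^2,F$, let $\tilde g$ be the signal built from the nearest net points. By \eqref{eq:ls} and Chebyshev's inequality, $(x_{c^1},x_{c^2})$ is outside the square for at most a fraction $4\eta^2$ of the window. Hence $\|g-\tilde g\|\le C\eta$. Using \eqref{eq:l1} for $\tilde g$,
\[
|\av{x_ag}|\le4\sqrt{\eta n}\,|a|_\infty+C\eta\|x_a\|\le C\sqrt{\eta n}\,|a|_\infty .
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:state}}

Both sides are homogeneous in $(c,c')$, so let $|c|=1$. Put $K=\sqrt n|c|_\infty\ge2^{-1/2}$. If $|c'|>1/\eta$, the trivial bound $1+\sqrt2$ suffices. Assume $|c'|\le1/\eta$.

Let $\psi:\R^2\to\R$ be 1-Lipschitz, and let $f(m,\cdot)$ solve Stein's equation for $\psi(m,\cdot)$. By Proposition~\ref{prop:stein}, $f$ is bounded and Lipschitz in both variables, with absolute constants. Below, its first argument is $x_{c'}(t)$ and is suppressed. With $X=x_c$, we must show that
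\begin{equation}\label{eq:goal}
|\av{f'(X)-Xf(X)}|\le CK\Delta .
\end{equation}

Write $X=\sum_{j=1}^nX_j$ with $X_j=2\,\mathrm{Re}(c_je^{i\theta_jt})$. Then $|X_j|\le2K/\sqrt n$, and
\[
V:=\sum_{j=1}^nX_j^2=1+2\,\mathrm{Re}\sum_{j=1}^nc_j^2e^{2i\theta_jt}\le2 .
\]
The frequencies $2\theta_1,\dots,2\theta_n$ are $b$-separated modulo $2\pi$. Proposition~\ref{prop:ls} therefore gives $\|V-1\|\le CK/\sqrt n$.

Let $\xi_1,\dots,\xi_n$ be independent Bernoulli variables of mean $\rho=\Delta^2$, and let $\E$ now refer to them only. Put $Y=\sum_j\xi_jX_j$ and $W=X-Y$. For every outcome, Lemma~\ref{lem:dec} applies with $S=\{\pm j:\xi_j=1,\ c_j\ne0\}$ and gives
\begin{equation}\label{eq:orth}
|\av{Yf(W)}|\le CK\sqrt\eta .
\end{equation}
On the other hand, fix $t$ and let $W_j=W+\xi_jX_j$, which is independent of $\xi_j$. Since $|f''|\le2$,
\begin{align*}
\E[(\xi_j-\rho)f(W)]&=\rho(1-\rho)\,\E[f(W_j-X_j)-f(W_j)]\\
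&=-\rho(1-\rho)X_j\,\E f'(W)+O(\rho X_j^2).
\end{align*}
Multiply by $X_j/\rho$, sum over $j$ and average over $t$. Together with \eqref{eq:orth}, this yields
\[
\big|\E\av{Xf(W)-(1-\rho)Vf'(W)}\big|\le CK\Big(\frac{\sqrt\eta}{\rho}+\frac1{\sqrt n}\Big).
\]
By \eqref{eq:ls}, $\E\|Y\|^2\le2\rho$ and $\|X\|^2\le2$. Replacing $W$ by $X$ thus costs at most $C\sqrt\rho$. Replacing $(1-\rho)V$ by $1$ costs at most $C(\rho+K/\sqrt n)$. Since $\sqrt\eta/\rho=\sqrt\rho=\Delta$ and $n^{-1/2}\le\Delta$, we obtain \eqref{eq:goal}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:input}}
\label{sec:input}

We first compare the output with a trigonometric sum on one window.

\begin{lemma}\label{lem:win}
Let $u=d+\sqrt{n\alpha}\,w$, where $d$ satisfies \eqref{eq:psd} and $w$ is arbitrary. Let $y^d$ be the response to $d$ from rest at time $0$. Then $\E\|y^d\|^2\le Ch$, and
\[
\|y-x_{z(0)}\|\le Ch|z(0)|+\|y^d\|+C(h+\mu\log n)\|w\| .
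\]
\end{lemma}
\vspace{1mm}
\begin{proof}
Expand $e^{-\alpha_jt}$ in powers of $t$ and apply \eqref{eq:ls} to each term. For $c\in\cC$ this gives
\[
\Big\|\sum_jc_jp_j^t-x_c\Big\|\le\sqrt2\,(e^h-1)|c| .
\]
The choice $c=z(0)$ handles the free response. The choice $c=\beta$ gives $\sum_{k<T}G_k^2\le CT|\beta|^2\le Ch$, which bounds $\E\|y^d\|^2$.

For the response to $w$, multiply input and output by $e^{-t/T}$. This changes the operator norm on the window by a factor of at most $e$, and replaces $p_j$ by $e^{-1/T}p_j$. The angles are $b$-separated, so the operator norm is at most
\[
\sup_\omega\sum_j\frac{C\alpha}{|1-e^{-1/T}p_je^{-i\omega}|}\le C\alpha\Big(T+\frac{\log n}b\Big).
\]
\end{proof}

By \eqref{eq:comp} and \eqref{eq:psd}, the part of $c_j=z_j(0)$ due to $d$ has second moment at most $C/n$. By the spectral theorem, the part of $c$ due to $w$ has second moment at most
\[
\E w_0^2\,\sup_\omega\sum_j\frac{B\alpha^2}{|1-p_je^{-i\omega}|^2}\le C\alpha^2(\alpha^{-2}+b^{-2})\le C .
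\]
Thus $\E|c|^2\le C$, which bounds the expected support of $c^\sharp$.

By stationarity, $y$ at a uniform time in the window has the law of $y_0$. Replace it by $x_c$ using Lemma~\ref{lem:win}, noting that $\sqrt h\le C\sqrt\Delta$. Then apply Theorem~\ref{thm:state} to each realization of $(c^\flat,c^\sharp)$. Since $\Delta\sqrt n|c^\flat|_\infty\le\sqrt\Delta$, this proves (i).

Under the hypotheses of (ii), $\E|c_j|^4\le C/n^2$. Therefore
\[
\E|c^\sharp|^2\le\E|c_0|^2+n\Delta\sum_j\E|c_j|^4\le C\Delta .
\]
Now (ii) follows from (i), because $\|x_{c^\sharp}\|\le\sqrt2|c^\sharp|$ and $0\le|c|-|c^\flat|\le|c^\sharp|$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:df}}

Take a sequence of filters and vectors $c,c'$ as in the statement, with $K\Delta\to0$, where $K=\sqrt n|c|_\infty$. Since $K\ge1/(\sqrt2R)$, also $\Delta\to0$. Take any unit vectors $a\in\cC$. It suffices to show that $\av{rx_a}\to0$ along a subsequence.

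Let $K'=\sqrt{K/\Delta}$, so that $K'\Delta\to0$ and $K/K'\to0$. Let
\[
\Sigma=\{0\}\cup\mathrm{supp}\,c'\cup\{j:|a_j|>K'/\sqrt n\}.
\]
Write $a=a'+a''$, with $a'$ supported on $\Sigma$ and $a''$ off $\Sigma$. The last set in the union has at most $n/K'^2$ elements. So the restriction $\tilde c$ of $c$ to the complement of $\Sigma$ satisfies $|c-\tilde c|\le K/K'\to0$.

Apply Theorem~\ref{thm:state} to an arbitrary fixed linear combination of $\tilde c,a''$, paired with one of $c',a'$. By tightness and characteristic functions, along a subsequence $s$ and $(a,c)$ converge and
\[
(x_{c'},x_{a'},x_c,x_{a''})\xrightarrow{d}(M,M',X,X').
\]
Here $(X,X')$ is centered Gaussian and independent of $(M,M')$, with $\E X^2=\bar s:=\lim s>0$ and $\E XX'=\lim(a,c)$.

The variable $M+X$ has a density, so $N$ is almost surely continuous at it. A bounded signal times $x_a$ is uniformly integrable by \eqref{eq:ls}. Hence
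\begin{align*}
\av{x_a(r+\kappa x_c)}&\to\E\big[(M'+X')(N(M+X)-\varphi(M,\bar s))\big]\\
&=\E[XX']\ \E\varphi'(M,\bar s).
\end{align*}
The term with $M'$ vanishes by independence. The term with $X'$ is computed by regressing $X'$ on $X$ and using $\E[XN(m+X)]=\bar s\varphi'(m,\bar s)$. By \eqref{eq:ls}, $\kappa\av{x_ax_c}$ has the same limit. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:loop}}

Part (i) is proved in the Appendix, together with the bound
\begin{equation}\label{eq:mom}
\sup_t\E|z(t)|^2\le C(1+\E|z(0)|^2).
\end{equation}
Let $A=\sup|N|$. Then $|\varphi|\le A$ and $|\varphi'|\le A/\sqrt s$. So every solution of \eqref{eq:bal}, with $P=q+s$, satisfies
\begin{equation}\label{eq:apriori}
\dot P\le C-P,\qquad\tfrac12\dot s\ge1-s-A\sqrt s .
\end{equation}
Call a solution \emph{complete} if it is defined and bounded on all of $\R$. By \eqref{eq:apriori}, a complete solution has $\inf s>0$, since otherwise $s$ would have been negative in the past.

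\emph{Reduction.} We claim that the Gaussian limit holds if the constant $(0,s_*)$ is the only complete solution. Take bounded initial states and times $t_n$ with $\alpha t_n\to\infty$. By \eqref{eq:mom}, part (i) applies from time $t_n-\lceil L/h\rceil T$, for every $L$. A diagonal argument gives a random limit solution on $\R$, with $\tau=0$ corresponding to $t_n$ and $\sup_\tau\E P(\tau)<\infty$. By \eqref{eq:apriori}, $P(\tau)\le C+e^{-(\tau+L)}P(-L)$. Letting $L\to\infty$ shows that this solution is almost surely complete. Hence $(q,s)(z(t_n))\to(0,s_*)$ in probability. The claim follows from \eqref{eq:hist} and \eqref{eq:mom}.

If a complete solution has $q\equiv0$, then $M=0$ and
\[
\tfrac12\dot s=1-s+s\varphi'(0,s).
\]
The right side is positive near zero and negative for large $s$. If $s_*$ is its only root, then $s\equiv s_*$. For (ii) and for sufficiency in (iv), it thus remains to show that $q\equiv0$.

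\emph{Part (ii).} The function $\inf_m\varphi'(m,s)$ is continuous in $s>0$. If $s(\tau)<s_1$, the first hypothesis makes $s$ decrease at a rate bounded below as time runs backward. This is impossible, so $s\ge s_1$. The second hypothesis gives $\dot q\le-2(1-\gamma)q$. Boundedness on $\R$ forces $q\equiv0$.

\emph{Part (iii).} Replacing $N(y_t)$ by a constant $m_n$ and removing the noise gives the equilibrium $z_j^*=\alpha m_np_j/(1-p_j)$. Here $z_0^*=m_n(1+o(1))$ and $\sum_{j\ne0}|z_j^*|\le C|m_n|\mu\log n$. Choose $m_n\to m_0$ so that $\sum_jz^*_j=m_0$. Then $z-z^*$ obeys \eqref{eq:loop} with the nonlinearity $\tilde N+m_0-m_n$, where $\tilde N(y)=N(m_0+y)-m_0$. As noted in the Appendix, the vanishing constant does not affect (i).

Start $z-z^*$ with entry $0$ at $j=0$ and entries $\sqrt{s_0/2n}$ elsewhere. By the definition of $s$ in the Appendix, every limit path starts at $(0,s_0)$. Let $\tilde\varphi$ be the describing function of $\tilde N$. By \eqref{eq:dfe}, $\tilde\varphi(0,s_0)=0$ and $1-s_0+s_0\tilde\varphi'(0,s_0)=0$. For $s$ near $s_0$, both $\tilde\varphi$ and $\tilde\varphi'$ are uniformly Lipschitz in $(m,s)$. Therefore
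\[
\dot q\le C\sqrt q\,(\sqrt q+|s-s_0|),\qquad|\dot s|\le C(\sqrt q+|s-s_0|).
\]
Gronwall's inequality for $q+(s-s_0)^2$ shows that the path is constant. Now apply \eqref{eq:hist}.

\emph{Part (iv).} Necessity follows from (iii). For sufficiency, note that
\[
\varphi(m,s)=\lambda\,\E\,\mathrm{erf}\big(m/\sqrt{2(s+\varsigma^2)}\big).
\]
This formula has the following consequences.
\begin{itemize}
\item For $m>0$, $\varphi(m,s)/m$ is strictly decreasing in $m$ and in $s$.
\item The function $v\mapsto\varphi'(\sqrt v,s)$ is a mixture of decaying exponentials, so it is positive, decreasing and convex.
\item The function $v\mapsto\sqrt v\,\varphi(\sqrt v,s)$ is increasing and concave. Indeed, its derivative is the mean of the two preceding functions at $m=\sqrt v$.
\item The function $1/s-1+\varphi'(0,s)$ is strictly decreasing, so $s_*$ is unique.
\end{itemize}
Define
\begin{align*}
F_1(q,s)&=\sqrt q\,\varphi(\sqrt q,s)-q,\\
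F_2(q,s)&=1-s+s\,\varphi'(\sqrt q,s).
\end{align*}
For a complete solution, let $q_+=\sup q$ and $s_-=\inf s>0$. Jensen's inequality in $M^2$ and the monotonicity above give
\[
\tfrac12\dot q\le F_1(q,s_-),\qquad\tfrac12\dot s\ge F_2(q_+,s).
\]
If $F_1(q_+,s_-)<0$, then $q$ decreases at a rate bounded below whenever it is near $q_+$. It would then have exceeded $q_+$ in the past. Hence $F_1(q_+,s_-)\ge0$, and in the same way $F_2(q_+,s_-)\le0$.

Suppose that $q_+>0$. For $0<s\le s_-$ we have $\varphi(\sqrt{q_+},s)\ge\sqrt{q_+}$. So $m=\varphi(m,s)$ has a unique positive root $m(s)\ge\sqrt{q_+}$, which is continuous in $s$. The function $F_2(m(s)^2,s)$ is positive for $s<1$ and nonpositive at $s_-$. At a zero of it, \eqref{eq:dfe} holds with $m>0$, contrary to the hypothesis. Hence $q\equiv0$. \hfill$\blacksquare$

\section{COUNTEREXAMPLES}

\subsubsection{When the modal overlap does not vanish}
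Let $b=1/n$, fix $\mu>0$, and take $\alpha_j=\alpha$ and $\beta_j=\sqrt{\alpha/n}\,e^{-i\theta_j}$. All poles approach the unit circle, but $G_1\to2\sqrt\mu$ for every choice of angles. Let $d$ consist of independent fair signs. The characteristic function of $y_0$ vanishes at $\pi/(2G_1)$. Since $\E|z(0)|^2\le2$, that of $|z(0)|Z$ is at least $\exp(-\pi^2/(4G_1^2))$ there, by Jensen's inequality. So the distance in Theorem~\ref{thm:input}(ii) does not tend to zero.

\subsubsection{When the poles are equally spaced}
Let $n$ be a power of two and $\theta_j=(2j-1)\pi/(2n)$ for $j\ge1$. The signals $x_c$ with $c_0=0$ are exactly those with $x(t+2n)=-x(t)$. Let $x(0),\dots,x(2n-1)$ be the Rudin--Shapiro signs \cite{Rud}, whose Fourier sums are bounded by $2\sqrt n$. Then $|c|=1$ and $\sqrt n|c|_\infty\le1$, but $x_c$ takes only the values $\pm1$. Theorem~\ref{thm:state} therefore needs an exceptional set of angles, however light the damping.

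\subsubsection{When only the spectral density is bounded}
Take the filter in \eqref{eq:loop} without feedback, with $\mu\log n\to0$. Let
\[
d_t=\sqrt{n\alpha}\,\cos\big((\theta_J+\alpha U)t+\Phi\big),
\]
where $J,U,\Phi$ are independent and uniform on $\{1,\dots,n\}$, $[-1,1]$ and $[0,2\pi]$. By Parseval's identity this stationary input satisfies \eqref{eq:psd}. The output converges in law to $(1+U^2)^{-1/2}\cos\Phi$. This variable is bounded and nonzero, so it is not a Gaussian scale mixture. The sinusoids in Theorem~\ref{thm:input}(i) cannot be omitted.

\section{CONCLUSIONS}

For typical filters with many comparable, lightly damped modes, the signal model of the describing function method follows from the pole locations alone. It therefore holds under feedback, without any information on the dependence that the feedback creates.

Several questions remain open. We do not expect the logarithmic rate in $\mu$ to be optimal. Theorem~\ref{thm:loop} is proved only for equal dampings and residues, although Theorems~\ref{thm:state}--\ref{thm:df} have no such restriction. Finally, above the threshold in Theorem~\ref{thm:loop}(iv), several regimes persist for any fixed number of relaxation times. We have not determined which of them carries the stationary law.

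\appendix

\subsection{The Gaussian power}

This appendix proves Theorem~\ref{thm:loop}(i) and \eqref{eq:mom}. Let $\ell=\log(1/\Delta)\to\infty$. Define $\chi$ by $\chi(0)=0$ and
\[
\chi'(v)=\big(1-\ell^{-1}\log\max(v,1)\big)_+ .
\]
For a state $c$ put
\[
P=|c|^2,\qquad s=\frac1n\sum_{j\ne0}\chi(n|c_j|^2),\qquad q=P-s\ge0 .
\]
The gradient of $s$ is $2a$, where $a_0=0$ and $a_j=\chi'(n|c_j|^2)c_j$. The vector $a$ is supported within the support of $c^\flat$. Write $\tilde s=(a,c)$. Since $0\le\chi(v)-v\chi'(v)\le v/\ell$,
\begin{equation}\label{eq:stilde}
|a|^2\le\tilde s\le|c^\flat|^2,\qquad0\le s-\tilde s\le P/\ell .
\end{equation}
For $j\neq0$, the map $c_j\mapsto a_j$ is $C$-Lipschitz. Its derivative differs from the identity by at most $(2+n|c_j|^2)/\ell$.

By \eqref{eq:stilde}, $|c^\sharp|^2+(|c^\flat|^2-\tilde s)\le q+P/\ell$. Theorem~\ref{thm:state} applied to $c^\flat$ then gives
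\[
\dW(x_c,\sqrt sZ)\le C\big(\sqrt q+\sqrt{P/\ell}+\sqrt\Delta\big).
\]
With Lemma~\ref{lem:win} and \eqref{eq:mom}, proved next, this yields \eqref{eq:hist}.

\subsection{Increments over one window}

Consider a window that starts in state $c$, relabel its times as $0,\dots,T-1$, and put $w=N(y)$. Expectations in this paragraph are conditional on the past. Up to a rotation of each coordinate, which preserves $P$ and $s$, the state at the end of the window is
\[
c+\zeta+h(\hat w-c)+O(h^2(1+|c|)).
\]
The error is measured in $|\cdot|$ using \eqref{eq:ls}, and
\[
\zeta_j=\sqrt{\alpha/n}\sum_{t<T}e^{-\alpha(T-t)-i\theta_jt}d_t .
\]
The noise term is centered, with $\E|\zeta_j|^2=(1+O(h))h/n$ and $\E|\zeta_j|^4\le Ch^2/n^2$. By \eqref{eq:ls}, $\E(v,\zeta)^2\le2h|v|^2/n$ for fixed $v\in\cC$.

By Taylor's formula, $s(c+\zeta)-s(c)$ differs from $2(a,\zeta)+|\zeta|^2$ by at most
\[
|\zeta_0|^2+\frac C\ell\sum_j|\zeta_j|^2\big(1+n|c_j|^2+n|\zeta_j|^2\big).
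\]
This has expectation $o(h)(1+P)$. Adding the remaining increment, of size $O(h(1+|c|))$, and using that $a$ is Lipschitz, we find that the changes of $s$ and $P$ over the window are
\begin{align*}
s^+-s&=2(a,\zeta)+|\zeta|^2+2h(a,\hat w-c)+e_1,\\
P^+-P&=2(c,\zeta)+|\zeta|^2+2h(c,\hat w-c)+e_2,
\end{align*}
with $\E|e_1|+\E|e_2|=o(h)(1+P)$.

Since $|\hat w|\le\sqrt2A$, we get $\E[P^+-P]\le h(C-P)$ for large $n$. This proves \eqref{eq:mom} at multiples of $T$. The same state formula over a partial window extends it to all times.

Now sum over $O(1/h)$ windows. The martingales with increments $(a,\zeta)$, $(c,\zeta)$ and $|\zeta|^2-\E|\zeta|^2$ have variance $O(1/n+h)$. By Doob's inequality and \eqref{eq:stilde},
\begin{equation}\label{eq:int}
\begin{aligned}
s(\tau)&=s(0)+2\int_0^\tau\big(1-s+(a,\hat w)\big)+o(1),\\
q(\tau)&=q(0)+2\int_0^\tau\big((c-a,\hat w)-q\big)+o(1),
\end{aligned}
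\end{equation}
locally uniformly in probability. The sum of the integrands is bounded above, and each is $O(1+P)$. So the paths are tight and their limits are locally Lipschitz. By \eqref{eq:stilde}, $|(a,\hat w)|\le A\sqrt{2s}$. Every limit thus has $\frac12\dot s\ge1-s-A\sqrt{2s}$, and so $s>0$ for $\tau>0$.

\subsection{Identification of the drift}

Fix $R$ and consider states with $P\le R$ and $s\ge1/R$. By Theorem~\ref{thm:state} and \eqref{eq:stilde}, every limit law of $x_c$ along such states has a nondegenerate Gaussian convolution factor, and hence a density. By Lemma~\ref{lem:win}, $\E\|y-x_c\|\to0$. Since $N$ is admissible, $\E\|w-N(x_c)\|\to0$ uniformly over these states. We may therefore replace $w$ by $N(x_c)$ in \eqref{eq:int}. This step and the preceding ones are unchanged if a constant tending to zero is added to $w$.

Let $m=x_{c^\sharp}$, $s^\flat=|c^\flat|^2$ and $\kappa=\av{\varphi'(m,s^\flat)}$. By Theorem~\ref{thm:state} and uniform integrability, $\av{x_a\varphi(m,s^\flat)}$ and $\av{x_{c^\flat}\varphi(m,s^\flat)}$ tend to zero. Theorem~\ref{thm:df} and \eqref{eq:ls} then give
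\begin{align*}
\av{x_aN(x_c)}&=\kappa\tilde s+o(1),\\
\av{x_{c-a}N(x_c)}&=\av{m\,\varphi(m,s^\flat)}+\kappa(s^\flat-\tilde s)+o(1).
\end{align*}
Set $M=m+(s^\flat-\tilde s)^{1/2}Z$. Then $\E M^2=q+o(1)$ and $\E\varphi'(M,\tilde s)=\kappa$. By Gaussian integration by parts, the second right side equals $\E[M\varphi(M,\tilde s)]+o(1)$.

Let $\Psi(q,s)$ be the set of velocities that \eqref{eq:bal} allows. We have shown that, on the states considered, the position and drift in \eqref{eq:int} approach the graph of $\Psi$ in probability. The values of $\Psi$ are convex, because \eqref{eq:bal} is affine in the law of $M$. On $\{s>0\}$, $\Psi$ is locally bounded and has a closed graph, because $m\varphi(m,s)$ grows at most linearly in $m$ while $\E M^2$ is bounded.

For such a map, the convergence theorem for differential inclusions \cite[Ch.~1, Sec.~4, Thm.~1]{AC} states the following. If paths $\xi_k$ converge uniformly to $\xi$, velocities $v_k$ converge weakly in $L^1$ to $v$, and $(\xi_k,v_k)$ approaches the graph almost everywhere, then $v\in\Psi(\xi)$ almost everywhere. Pass to an almost surely convergent representation and a subsequence. By \eqref{eq:int}, the drifts converge weakly to $(\dot q,\dot s)$. On each compact subinterval of $(0,\infty)$, the limit path has $P<R$ and $s>1/R$ for some $R$. The theorem applies there and proves \eqref{eq:bal}. \hfill$\blacksquare$

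\begin{thebibliography}{99}

\bibitem{GV} A. Gelb and W. E. Vander Velde, \emph{Multiple-Input Describing Functions and Nonlinear System Design}. McGraw-Hill, 1968.

\bibitem{QLC} S. Ching, Y. Eun, C. Gokcek, P. T. Kabamba and S. M. Meerkov, \emph{Quasilinear Control}. Cambridge University Press, 2011.

\bibitem{SS} Y. Sawaragi and N. Sugai, ``Accuracy considerations of the equivalent linearization technique for the analysis of a non-linear control system with a Gaussian random input,'' \emph{Mem. Fac. Eng. Kyoto Univ.}, vol.~23, no.~3, 1961.

\bibitem{MBS} Y. Murthy, B. Bamieh and R. Srikant, ``On the Gaussian limit of the output of IIR filters,'' arXiv:2508.12705, 2025.

\bibitem{Ros} M. Rosenblatt, ``Some comments on narrow band-pass filters,'' \emph{Quart. Appl. Math.}, vol.~18, pp.~387--393, 1961.

\bibitem{Mal} C. L. Mallows, ``Linear processes are nearly Gaussian,'' \emph{J. Appl. Probab.}, vol.~4, pp.~313--329, 1967.

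\bibitem{PW} M. Peligrad and W. B. Wu, ``Central limit theorem for Fourier transforms of stationary processes,'' \emph{Ann. Probab.}, vol.~38, pp.~2009--2022, 2010.

\bibitem{Bj} M. Bj\"orklund, ``Completely positive entropy and Fourier central limit theorems for stationary random measures,'' arXiv:2608.22342, 2026.

\bibitem{RS} J. B. Roberts and P. D. Spanos, ``Stochastic averaging: an approximate method of solving random vibration problems,'' \emph{Int. J. Non-Linear Mech.}, vol.~21, pp.~111--134, 1986.

\bibitem{SZ} R. Salem and A. Zygmund, ``On lacunary trigonometric series,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~33, pp.~333--338, 1947.

\bibitem{Ber} I. Berkes, ``A central limit theorem for trigonometric series with small gaps,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~47, pp.~157--161, 1979.

\bibitem{Bou} J. Bourgain, ``Bounded orthogonal systems and the $\Lambda(p)$-set problem,'' \emph{Acta Math.}, vol.~162, pp.~227--245, 1989.

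\bibitem{Tal} M. Talagrand, ``Selecting a proportion of characters,'' \emph{Israel J. Math.}, vol.~108, pp.~173--191, 1998.

\bibitem{BKN} P. J. Bickel, G. Kur and B. Nadler, ``Projection pursuit in high dimensions,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~115, pp.~9151--9156, 2018.

\bibitem{CGS} L. H. Y. Chen, L. Goldstein and Q.-M. Shao, \emph{Normal Approximation by Stein's Method}. Springer, 2011.

\bibitem{MV} H. L. Montgomery and R. C. Vaughan, ``Hilbert's inequality,'' \emph{J. London Math. Soc. (2)}, vol.~8, pp.~73--82, 1974.

\bibitem{AM} D. F. Andrews and C. L. Mallows, ``Scale mixtures of normal distributions,'' \emph{J. Roy. Statist. Soc. Ser. B}, vol.~36, pp.~99--102, 1974.

\bibitem{Rud} W. Rudin, ``Some theorems on Fourier coefficients,'' \emph{Proc. Amer. Math. Soc.}, vol.~10, pp.~855--859, 1959.

\bibitem{AC} J.-P. Aubin and A. Cellina, \emph{Differential Inclusions}. Springer, 1984.

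\end{thebibliography}

\end{document}
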